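# Data-independent channels without periodic order in very deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been proposed that training builds channels of strong weights whose shape does not depend on the data and whose width oscillates from layer to layer. We settle both claims for the initial escape of very deep, scalar-output ReLU networks with biases, trained by gradient flow on the squared loss with a fitted intercept. Weights and biases start at a small random scale $\varepsilon$, no layer is dead, and the depth $L$ and width $N$ satisfy $\log(1/\varepsilon)\ll L/\log^2L$ and $LN\le\varepsilon^{-1/10}$. For any data set with distinct inputs and non-constant labels, with high probability a run either never beats the constant predictor or forms a rank-one channel. Almost all layers keep this channel at least until the loss has dropped by $\exp(-O(\log^2L))$, an amount independent of $\varepsilon$ and $N$. If the hidden biases learn sufficiently fast, the guaranteed drop is also independent of $L$. For Gaussian initialisation and small-step limits of gradient descent, the layer profiles are independent and have an explicit law that does not involve the data. When $L\gg2^N/N$, the channel in almost all layers is a function of the initialisation alone. At fixed width, the channel amplitude has no periodic order. In the Gaussian case its increments nevertheless have autocorrelation $-1/2$ at distance one, which can look like an oscillation.

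## Introduction

The weights of a trained network reflect the data, the initialisation and the training rule. De Jong, Meigel and Rulands [1] argued that the training rule creates large-scale order of its own. Using a coarse-grained theory and experiments, they reported that small random weights organise into channels, that this happens independently of the data, and that the channel width is modulated with a period of two layers. Their theory rests on closure approximations. It leaves open what the morphology is, in what sense the data drop out, and whether it survives once the ReLU gates begin to switch.

Rigorous work on small initialisations has concentrated on rank and alignment. The layers of deep linear networks align with each other [2] and leave the origin along a rank-one path, up to rotations [3]. Early directional convergence is known for deep homogeneous networks with locally Lipschitz gradients, which excludes ReLU [4], and escape times are known for smooth activations [5]. For bias-free ReLU networks, the optimal escape direction is nearly rank one in the deep layers, but that result does not say which direction training takes [6]. Rank also says nothing about which nodes carry the weight. There is empirical evidence that trained weights remember their initialisation [7], and for a two-layer student with a fixed teacher the initialisation is known to predict the share of each neuron [8].

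Here we determine the morphology along the actual trajectory of a very deep ReLU network, for arbitrary data with distinct inputs and non-constant labels. We work in the setting stated in the abstract and specified below. The proof has two parts. While the weights are tiny, the biases fix the gates, and a channel forms that does not remember the data. Afterwards the gates may switch in any way, but we show that the total rotation available to all layers together is small compared with the depth. The second part is the main technical step.

## Results

### Morphological description of the network

Let $(x_i,y_i)_{i\le n}$ be a data set with distinct inputs and labels that are not all equal. We append a coordinate $1$ to each input, so that $x_i\in\mathbb R^{d+1}$, and subtract the mean from the labels. We write $\langle\cdot\rangle$ for the average over samples, $\|a\|^2=\langle a^2\rangle$, and $|\cdot|$ for Euclidean and Frobenius norms.

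The network has $L\ge4$ weight matrices and $N$ nodes in each hidden layer:

$$z_1=W_1x,\qquad z_l=W_lh_{l-1}+b_l\quad(2\le l<L),\qquad h_l=\max(z_l,0).$$

The output bias is set to its least-squares value, so the output is $f=W_Lh_{L-1}-\langle W_Lh_{L-1}\rangle$. The loss is $\frac12\|y-f\|^2$, and

$$E=\langle yf\rangle-\tfrac12\|f\|^2$$

is the amount by which the network beats the best constant predictor. Training is gradient flow (Methods), with learning rate $1$ for the weights and $\kappa\ge1$ for the hidden biases $b_l$. Ordinary gradient flow is $\kappa=1$. A run is *successful* if $E(t)>0$ at some time.

All weights and biases start as independent copies of $\varepsilon$ times a random variable that is either standard Gaussian or uniform on $[-1,1]$. Let

$$\mathcal A_l=\{j:\ b_{l,j}(0)>0\},\qquad 2\le l<L.$$

We condition throughout on all these sets being non-empty, because an empty one makes a small network constant. This conditioning is immaterial if $L\ll2^N$. Otherwise it amounts to redrawing the dead layers.

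**Standing assumptions.** We assume $\varepsilon\le\varepsilon_0$ and $LN\le\varepsilon^{-1/10}$. The positive constants $\varepsilon_0,c,C$ depend only on the data set. We put

$$Q=1\quad\text{if }\kappa\ge L^2\log L,\qquad Q=\log^2L\quad\text{otherwise}.$$

A *channel* is a sequence of unit vectors $v_2,\dots,v_{L-1}\in\mathbb R^N$, completed by $v_L=1$. With $\hat W_l=W_l/|W_l|$, the distance of the network from the channel is

$$D(t)=\sum_{l=3}^L\big|\hat W_l(t)-v_lv_{l-1}^{\mathsf T}\big|^2 .$$

This is a sum over layers. If $D=o(L)$, then almost all layers are close to the channel.

### Channel morphologies

**Theorem 1 (formation and rigidity).** *Under the standing assumptions there is an event $\mathcal G$, not depending on the data, of probability at least $1-2\varepsilon^{1/10}$, with the following properties.*

*(a) With probability at least $c$, the event $\mathcal G$ holds and $E(0)>0$.*

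*(b) Every successful gradient flow started in $\mathcal G$ has times $T_0<T<\infty$ and a channel, with $v_l$ supported on $\mathcal A_l$, such that*

$$D(T_0)\le\varepsilon^{1/4},\qquad E(T)\ge e^{-CQ},\qquad |W_l(T)|\ge c\quad\text{for }l\ge CQ,$$

*and, for all $t\ge T_0$,*

$$D(t)\le CQ\Big(\log\frac1\varepsilon+\int_T^{\max(t,T)}E(s)\,ds\Big).\tag{1}$$

For example, take $\kappa=1$, fixed $N$ and $\varepsilon=e^{-\sqrt L}$. Up to time $T$, only $O(\sqrt L\log^2L)$ layers can be at any fixed distance from the channel. During this period the weights grow to order one, and the guaranteed gain $E(T)$ exceeds every fixed power of $\varepsilon$ for large $L$. Since $E\le\frac12\|y\|^2$, almost all layers stay close to the channel for a further time $o(L/Q)$, whatever the network learns meanwhile.

### Independence of the training data

The data drop out of the channel in two senses. The first concerns its distribution. Let $\mathcal P_N$ be the law obtained by choosing a non-empty subset of $\{1,\dots,N\}$ uniformly, and then a uniformly random unit vector supported on it.

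**Theorem 2 (universal law).** *Under the standing assumptions, let the initialisation be Gaussian and let the flow be a small-step limit of gradient descent (Methods). There are independent random vectors with law $\mathcal P_N$ that coincide with $v_2,\dots,v_{L-1}$ on every successful run started in $\mathcal G$.*

The second sense is stronger: the same seed gives the same channel. Put $M=LN/(2^N-1)$.

**Theorem 3 (the initialisation determines the channel).** *Let $M\ge2$, and take either initial law. With probability at least $1-2/M$, the initialisation determines matrices $V_l$ and an exceptional set of at most $1+4L(\log M)/M$ layers with the following property. For every data set satisfying the standing assumptions, and every successful gradient flow from this initialisation in $\mathcal G$,*

$$v_lv_{l-1}^{\mathsf T}=V_l\qquad\text{for all non-exceptional }l\in\{3,\dots,L\}.$$

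Suppose that $L\gg2^N/N$ and $Q\log(1/\varepsilon)\ll L$. Two successful runs with the same seed and unrelated data then have nearly the same normalised weights in almost all layers, for as long as (1) gives $D=o(L)$ for both. The range $2^N/N\ll L\ll2^N$ shows that this does not rely on the conditioning on live layers.

### Channel amplitudes

Following [1], let $\Omega_{\rm in}(j,l)$ be the fraction of the total absolute weight of $W_l$ that enters node $j$ of layer $l$. Let $\Omega_{\rm out}(j,l)$ be the fraction of that of $W_{l+1}$ that leaves it. The amplitude is

$$a_l=N\sum_j\Omega_{\rm in}(j,l)\,\Omega_{\rm out}(j,l).$$

For an exact channel, both fractions equal $|v_{l,j}|/|v_l|_1$, where $|\cdot|_1$ is the $\ell^1$ norm. In- and outgoing fractions therefore agree, and they vanish outside $\mathcal A_l$. These are the signatures of channel formation described in [1]. The periodic modulation, however, is absent.

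**Corollary 4 (no periodic order).** *Fix the data and $N\ge2$. Let $L\to\infty$ under the standing assumptions, with $Q\log(1/\varepsilon)=o(L)$. Observe the network at any time between $T_0$ and $T+o(L/Q)$. The following limits hold in probability, conditionally on success.*

*(a) For either initial law, with $\bar a$ the average amplitude,*

$$\sup_{\omega\in\mathbb R}\Big|\frac1L\sum_{l=3}^{L-1}(a_l-\bar a)e^{\mathrm i\omega l}\Big|\to0 .$$

*(b) In the setting of Theorem 2, the sample autocorrelation of $a_l$ tends to $0$ at every fixed distance $k\ge1$. That of the increments $a_{l+1}-a_l$ tends to $-\frac12$ at distance one and to $0$ at every fixed distance $k\ge2$.*

The statistical evidence for oscillations in [1] is a negative correlation between consecutive increments. Its authors note that this need not mean anticorrelated amplitudes. Part (b) shows that independent amplitudes produce this signal, an instance of the classical effect by which filtering noise creates apparent cycles [9].

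## Discussion

In the regime studied here, training does create a morphology that is independent of the data. The signs of the initial biases select the nodes of the channel, and the initial weights set the profile on those nodes. For $L\gg2^N/N$, Theorem 3 shows that the large weights of almost all layers are chosen before any data are seen. This is suggestive of lottery tickets that transfer between data sets [10,11], although we make no claim about retraining a pruned network.

The results have limits. They do not cover training to convergence. For $\kappa=1$, the drop in loss that we guarantee tends to zero with the depth, and we obtain a depth-independent drop only for $\kappa\ge L^2\log L$. The fitted intercept is used in the proofs. The experiments of [1] use Adam, a trained output bias and about ten hidden layers, while the theory of [1] omits biases, so our theorems do not exclude oscillations in those settings. We expect Theorem 3 to hold at depths polynomial in $N$, but do not prove it.

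Several ingredients are known: the balance laws [12], the alignment argument for linear layers [2], and the use of rotational invariance of a learning rule [13]. Trading growth of the output against rotation of the weights is the idea behind monotonicity of the normalised margin [14]. Its extensions to non-homogeneous models [15,16] do not provide the depth-uniform estimate needed here. We obtain that estimate by removing the flat directions of the biases and showing that their growth limits itself.

## Methods

### Gradient flow

A *gate choice* assigns to each node and sample a number $\alpha\in\{0,1\}$. It equals $1$ if the pre-activation is positive and $0$ if it is negative, and is free if it vanishes. Put $r=y-f$, so that $\langle r\rangle=0$. With $h_0=x$, define

$$\delta_L=1,\qquad\delta_l=\alpha_l\odot W_{l+1}^{\mathsf T}\delta_{l+1},\qquad\dot W_l=\langle r\,\delta_lh_{l-1}^{\mathsf T}\rangle,\qquad\dot b_l=\kappa\langle r\,\delta_l\rangle .\tag{2}$$

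A *gradient flow* is a locally Lipschitz path whose velocity is, at almost every time, a convex combination of the velocities (2) over gate choices. This includes all Clarke subgradient flows. We do not assume uniqueness.

At almost every time, each vanishing pre-activation has zero derivative. The chain rule thus holds for every gate choice [17], and averaging gives

$$\dot E=\sum_l|\dot W_l|^2+\kappa^{-1}\sum_l|\dot b_l|^2.\tag{3}$$

Since $E\le\frac12\|y\|^2$, gradient flows are bounded on bounded time intervals.

### Small-step limits

Run gradient descent with step $\eta$, taking $\alpha=0$ at ties, and interpolate linearly. The convexified velocity field is upper semicontinuous and locally bounded. By the standard convergence theorem for Euler polygons [18], the laws of these paths are tight as $\eta\to0$, and every limit point is supported on gradient flows. A *small-step limit* is a random path with such a limiting law.

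### The event $\mathcal G$

Let $\mathcal G$ be the event that, initially, all $|W_l|$ and $|b_l|$ are at most $\varepsilon^{9/10}$ and all $|b_{l,j}|$ are at least $\varepsilon^{6/5}$. The last condition fails with probability at most $LN\varepsilon^{1/5}\le\varepsilon^{1/10}$. Each norm has mean at most $\frac12\varepsilon^{9/10}$. Gaussian concentration, or boundedness in the uniform case, makes the remaining failure probability smaller than $\varepsilon^{1/10}$.

## References

1. P. de Jong, F. J. Meigel, S. Rulands. Emergent weight morphologies in deep neural networks. arXiv:2501.05550.
2. Z. Ji, M. Telgarsky. Gradient descent aligns the layers of deep linear networks. ICLR (2019).
3. A. Jacot, F. Ged, B. Şimşek, C. Hongler, F. Gabriel. Saddle-to-saddle dynamics in deep linear networks. arXiv:2106.15933.
4. A. Kumar, J. Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. TMLR (2025).
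5. D. Rawal, M. R. DeWeese. A theory of saddle escape in deep nonlinear networks. arXiv:2605.01288.
6. I. Bantzis, J. B. Simon, A. Jacot. Saddle-to-saddle dynamics in deep ReLU networks: low-rank bias in the first saddle escape. arXiv:2505.21722.
7. F. Guth, B. Ménard, G. Rochette, S. Mallat. A rainbow in deep network black boxes. arXiv:2305.18512.
8. N. Tsikouras, Y. Pantis, A. M. Inane, M. Hamidi, I. Mitliagkas. SGD selects initialization-dependent representation in overparameterized ReLU networks. arXiv:2611.30467.
9. E. Slutzky. The summation of random causes as the source of cyclic processes. Econometrica 5 (1937).
10. J. Frankle, M. Carbin. The lottery ticket hypothesis. ICLR (2019).
11. A. Morcos, H. Yu, M. Paganini, Y. Tian. One ticket to win them all. NeurIPS (2019).
12. S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. NeurIPS (2018).
13. A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. ICML (2004).
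14. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR (2020).
15. D. Kunin, A. Yamamura, C. Ma, S. Ganguli. The asymmetric maximum margin bias of quasi-homogeneous neural networks. ICLR (2023).
16. Y. Cai, K. Zhou, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Implicit bias of gradient descent for non-homogeneous deep networks. arXiv:2502.16075.
17. J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program. 188 (2021).
18. A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides.* Kluwer (1988).

# Supplementary Theory

We first record the balance laws. We then show that the channel forms and that it is rigid, which proves Theorem 1. The last two sections remove the data and analyse the amplitudes. Unless stated otherwise, we work on $\mathcal G$ and take $\varepsilon_0$ small enough. Differential identities hold almost everywhere.

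## 1 Balance laws

Put $R=\max_i|x_i|\ge1$ and

$$s_l=|W_l|,\quad u_l=s_l^2,\quad u=u_L,\quad g_l=s_1\cdots s_l,\quad B_l=\frac{b_l}{\sqrt\kappa},\quad\beta_l=\sum_{k=\max(l,2)}^{L-1}|B_k|^2 .$$

In particular $\beta_1=\beta_2$ and $\beta_L=0$. Let $P=\langle rf\rangle=E-\frac12\|f\|^2$. We use two small scales,

$$\nu=\varepsilon^{9/5},\qquad\bar u=\varepsilon^{4/3},\qquad\text{which satisfy}\qquad L^2\nu\le\varepsilon^{4/15}\bar u .$$

On $\mathcal G$, all initial squared norms are at most $\nu$.

The map $x\mapsto z_l$ is $g_l$-Lipschitz. Writing superscripts for samples, we get

$$|z_l^i-z_l^{i'}|\le2Rg_l,\qquad\|f\|\le Rg_L,\qquad E\le R\|y\|g_L .\tag{S1}$$

For every gate choice, $\delta_l\cdot z_l=(W_{l+1}^{\mathsf T}\delta_{l+1})\cdot h_l$. Hence $\dot u_1=\dot u_2$, and $\frac d{dt}(u_l+|B_l|^2)=\dot u_{l+1}$ for $2\le l<L$. Since $\dot u=2P$,

$$\frac d{dt}(u_l+\beta_l)=2P\qquad(1\le l\le L).\tag{S2}$$

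## 2 Formation of the channel

### 2.1 Frozen gates

Let $\mathcal U$ be the set of parameters with the initial biases and $\max_lu_l\le4\bar u$. On $\mathcal U$ we have $|h_1|\le2R\varepsilon^{2/3}$. If $|h_{l-1}|\le2R\varepsilon^{2/3}$, then

$$|W_lh_{l-1}|\le4R\varepsilon^{4/3}<\varepsilon^{6/5},\qquad|h_l|\le\varepsilon^{9/10}+\varepsilon^{6/5}\le2R\varepsilon^{2/3}.$$

So, on a neighbourhood of $\mathcal U$, the open gates of layer $l\ge2$ are exactly those in $\mathcal A_l$, for all samples. Then $\delta_l$ does not depend on the sample, and $\dot b_l=0$ because $\langle r\rangle=0$.

Let $T_0$ be the first time at which $u=\bar u$. By (S2), the flow stays in $\mathcal U$ until $T_0$, with

$$\dot u_l=2P,\qquad|u_l-u|\le\nu .$$

Let $\mathsf D_l$ be the coordinate projection onto $\mathcal A_l$, with $\mathsf D_1=I$ and $\mathsf D_L=1$. For $l\ge2$ put $X_l=\mathsf D_lW_l\mathsf D_{l-1}$. Define

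$$q_L=1,\quad q_{l-1}=X_l^{\mathsf T}q_l,\qquad p_1=\langle rh_1\rangle,\quad p_l=X_lp_{l-1}.$$

Let $w_j$ be the rows of $W_1$. On $\mathcal U$,

$$f=q_1\cdot(h_1-\langle h_1\rangle),\qquad\dot w_j=q_{1,j}\langle r\alpha_{1,j}x\rangle,\qquad\dot W_l=\dot X_l=q_lp_{l-1}^{\mathsf T}\quad(l\ge2).\tag{S3}$$

Here $\alpha_{1,j}$ may take any value in $[0,1]$ at a tie. The hidden biases do not appear in (S3).

### 2.2 Alignment

By (S3), $X_lX_l^{\mathsf T}-X_{l+1}^{\mathsf T}X_{l+1}$ is constant for $2\le l<L$, so it is at least $-\nu I$. Suppose $u\ge\bar u/2$. If $q_l\ne0$, then

$$\frac{|q_{l-1}|^2}{|q_l|^2}\ge\frac{|X_{l+1}q_l|^2}{|q_l|^2}-\nu\ge\frac{|q_l|^2}{|q_{l+1}|^2}-\nu .$$

The second step uses $q_{l+1}\cdot X_{l+1}q_l=|q_l|^2$. Since $|q_{L-1}|^2\ge u-\nu$, downward induction gives

$$|q_{l-1}|^2\ge(u-L\nu)|q_l|^2 .$$

With $\Pi=s_3\cdots s_L$, it follows that $\Pi/2\le|q_2|\le1$.

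If $T_0<\infty$, we define the channel by $v_l=q_l/|q_l|$ at time $T_0$. Then $v_l^{\mathsf T}W_lv_{l-1}=|q_{l-1}|/|q_l|$, and therefore

$$D(T_0)\le2(L-2)\Big(1-\sqrt{\frac{\bar u-L\nu}{\bar u+\nu}}\Big)\le\frac{2L^2\nu}{\bar u}\le\varepsilon^{1/4}.\tag{S4}$$

### 2.3 Growth of the output

**Lemma 5.** *A run is successful if and only if $T_0<\infty$. In that case $E(T_0)\ge c\,\bar u^{L/2}$.*

*Proof.* Let $G(w)=\langle y\max(w\cdot x,0)\rangle$. The compact set of vectors $\langle y\alpha x\rangle$ allowed at $w$ depends only on the sign pattern of $(w\cdot x_i)_i$. It omits $0$ if $G(w)\ne0$, because $w\cdot\langle y\alpha x\rangle=G(w)$. There are finitely many sign patterns, and $\|f\|$ is small on $\mathcal U$. Hence there is $c_0>0$ such that $|\langle r\alpha x\rangle|\ge c_0$ whenever $G(w)\ne0$.

Let $J=\{j:G(w_j)\ne0\}$, and let $q_J$ be the restriction of $q_1$ to $J$. Then

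$$|\dot W_1|\ge c_0|q_J|,\qquad E\le\langle yf\rangle=\sum_{j\in J}q_{1,j}G(w_j)\le C|q_J| .$$

So $\dot E\ge cE^2$ on $\mathcal U$ once $E>0$. As $E$ is bounded, a successful run has $T_0<\infty$. Conversely, if $T_0<\infty$, then $u$ has increased, so $E\ge P>0$ at some time.

Let $f_J$ be the part of $f$ contributed by the nodes in $J$. Then $\langle yf\rangle=\langle yf_J\rangle$ and $\|f_J\|\le Rs_1|q_J|\le2|q_J|$. Consequently

$$P=\langle rf_J\rangle+\langle ff_J\rangle-\|f\|^2\le|q_J||p_1|+|q_J|^2 .$$

Consider the interval from the last time before $T_0$ at which $u=\bar u/2$ until $T_0$. On it $E>0$, and with $P^+=\max(P,0)$,

$$|\dot W_1|^2+|\dot W_2|^2\ge c_0^2|q_J|^2+|q_2|^2|p_1|^2\ge c_1\Pi P^+ .$$

For $l\ge3$ we have $|\dot W_l|^2\ge P^2/u_l$ and $\dot s_l/s_l=P/u_l$. By (3),

$$\frac d{dt}\frac E\Pi\ge c_1P^+-\frac{P\|f\|^2}{2\Pi}\sum_{l\ge3}\frac1{u_l}\ge(c_1-CL\bar u)P^+\ge\frac{c_1}4\dot u .$$

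The middle step uses $\|f\|^2\le R^2u_1u_2\Pi^2$. Integrating gives $E(T_0)\ge c_1\bar u\Pi/8$. Finally, $\Pi^2\ge(\bar u-\nu)^{L-2}\ge\bar u^{L-2}/2$ at $T_0$. ∎

### 2.4 Proof of Theorem 1(a)

The terms of $G$ have kinks along distinct hyperplanes, so $G\not\equiv0$. Since $G$ is continuous and positively homogeneous, the variables $\tilde G_j=G(w_j(0)/\varepsilon)$ are i.i.d. with positive variance and finite fourth moment. They are independent of $q_1(0)$, which is almost surely non-zero.

Put $\Gamma=\tilde G\cdot q_1/|q_1|$ at time $0$. Given $q_1$, its variance is a positive constant and its fourth central moment is bounded. The Paley–Zygmund inequality and the symmetry $W_L\to-W_L$ give $\Gamma\ge c$ with probability at least $c$.

On $\mathcal G$ we have $\langle yf\rangle=\varepsilon|q_1|\Gamma$ and $\|f\|^2\le R^2u_1|q_1|^2\le R^2\nu^{5/2}|q_1|$. So $\Gamma\ge c$ implies $E(0)>0$. ∎

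## 3 Rigidity of the channel

From now on we assume nothing about the gates. Let $T_0<\infty$, and put

$$\rho=u+L\nu,\qquad\rho_0=\rho(T_0),\qquad S=\sum_{l=1}^L\beta_l .$$

By (S2) and Lemma 5,

$$\rho-2L\nu\le u_l+\beta_l\le\rho,\qquad E(T_0)\ge c\rho_0^{L/2},\qquad S(T_0)\le L^2\nu\le\rho_0 .\tag{S5}$$

### 3.1 A budget for rotation

Fix a large constant $K$, to be chosen in terms of the data. Constants are independent of $K$ until it has been chosen. Define $\rho_*$ by $\rho_*^{L/2}=e^{-2KQ}$. Since $Q\le L$, we have $\rho_*\ge e^{-4K}>\rho_0$ for small $\varepsilon_0$.

Let $I$ be the maximal interval starting at $T_0$ on which

$$\rho\le\rho_*\qquad\text{and}\qquad E\ge e^{-KQ}\rho^{L/2}.\tag{S6}$$

On $I$ we have $\gamma:=1-\rho\ge1/L$. By (S1), $\|f\|^2/E\le R^2e^{KQ}\rho^{L/2}\le1$. Thus $\lambda=P/E$ satisfies

$$\tfrac12\le\lambda\le1,\qquad\lambda^{-1}-1\le R^2e^{KQ}\rho^{L/2}.\tag{S7}$$

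Change time by $d\tau=P\,dt$, and let a prime denote $d/d\tau$. Then $\rho'=2$. Let $W_l'^{\perp}$ be the component of $W_l'$ orthogonal to $W_l$. With all integrals starting at $T_0$, define

$$\Theta=\int\sum_l|W_l'^{\perp}|^2d\tau,\qquad H=\int\sum_l|B_l'|^2d\tau,\qquad Y=\log\frac{R\|y\|\rho^{L/2}}E+\frac{\Theta+H}2 .$$

The logarithm is non-negative by (S1), so $\Theta+H\le2Y$. Also $Y(T_0)\le C$.

Put $\chi_l=u_l'/2=1-\beta_l'/2$. Equation (3) becomes

$$(\log E)'=\lambda\Big(\sum_l\frac{\chi_l^2}{u_l}+\Theta'+H'\Big).$$

Using $u_l\le\rho$, $\lambda\chi_l^2\ge2\chi_l-\lambda^{-1}$ and $\sum_l2\chi_l=2L-S'$, we obtain

$$Y'\le\frac{S'}\rho+\frac{L(\lambda^{-1}-1)}\rho .$$

By (S7), the last term integrates to at most $R^2e^{KQ}\rho_*^{L/2}\le1$. Integrating the first term by parts gives

$$Y\le C+\frac S\rho+\int\frac S{\rho^2}\,d\rho .\tag{S8}$$

It remains to control the biases through $S$.

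### 3.2 Removing the flat directions of the biases

If a node is active on all samples, a shift of its bias can be absorbed by the next layer. If it is inactive on all samples, a small shift has no effect. The next lemma removes these directions. Put $\zeta_l=|h_l^1|/\sqrt\kappa$, where the superscript denotes the first sample.

**Lemma 6.** *On $I$, for $2\le l<L$,*

$$\tfrac12\beta_l'\le\frac C{\sqrt\kappa}\sum_{k=l}^{L-1}g_k|B_k'|+\sqrt\rho\,\zeta_{l-1}|B_l'| .\tag{S9}$$

*Proof.* Let $\mu_{k,j}$ be the point of $[\min_iz^i_{k,j},\max_iz^i_{k,j}]$ closest to $0$. Put $m_k=\max(\mu_k,0)$, which equals $\min_ih_k^i$ coordinatewise.

Fix a gate choice and let $\partial_k=\langle r\delta_k\rangle$, so that $\partial_L=0$. If $\mu_{k,j}>0$, all gates of that node are open. If $\mu_{k,j}<0$, they are all closed. Therefore

$$\mu_k\cdot\partial_k=(W_{k+1}m_k)\cdot\partial_{k+1}.$$

Now set

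$$\xi_k=b_k-\mu_k+W_km_{k-1}=(z_k^1-\mu_k)-W_k(h_{k-1}^1-m_{k-1}).$$

We have $|z_k^1-\mu_k|^2\le\sum_i|z_k^1-z_k^i|^2$, and likewise for $h_{k-1}^1-m_{k-1}$. So $|\xi_k|\le4\sqrt nRg_k$ by (S1). Summing over $k$ telescopes:

$$\sum_{k=l}^{L-1}b_k\cdot\partial_k=\sum_{k=l}^{L-1}\xi_k\cdot\partial_k-(W_lm_{l-1})\cdot\partial_l .$$

This identity is linear in the $\partial_k$, so it passes to convex combinations of gate choices. Along the flow, $\partial_k=\dot B_k/\sqrt\kappa$ and the left side equals $\dot\beta_l/2$. Finally, $|W_lm_{l-1}|\le\sqrt\rho\,|h_{l-1}^1|$. ∎

### 3.3 The offset term

We have $\zeta_1\le R\sqrt{\rho/\kappa}$ and $\zeta_k\le s_k\zeta_{k-1}+|B_k|$. Since $s_k<1$, convexity gives

$$\zeta_k^2\le s_k\zeta_{k-1}^2+\frac{|B_k|^2}{1-s_k},\qquad\text{hence}\qquad\sum_{k=2}^{L-1}(1-s_k)\zeta_{k-1}^2\le\zeta_1^2+\sum_{k=2}^{L-1}\frac{|B_k|^2}{1-s_k}.$$

By (S5), $1-s_k\ge(\gamma+\beta_k)/2$. Moreover,

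$$\frac{|B_k|^2}{\gamma+\beta_k}=\frac{\beta_k-\beta_{k+1}}{\gamma+\beta_k}\le\log\frac{\gamma+\beta_k}{\gamma+\beta_{k+1}}.$$

It follows that

$$Z:=\sum_{k=2}^{L-1}\zeta_{k-1}^2\le\frac C\gamma\Big(\frac\rho\kappa+\log\Big(1+\frac{\beta_2}\gamma\Big)\Big).\tag{S10}$$

Let $O_l=\int\sqrt\rho\,\zeta_{l-1}|B_l'|\,d\tau$ and $O=\sum_lO_l$. By Cauchy–Schwarz,

$$O^2\le H\int\rho Z\,d\tau .\tag{S11}$$

### 3.4 The growth of the biases limits itself

**Lemma 7.** *On $I$ we have $S\le\rho_0+C\rho^{3/2}\,\Xi(H)$. Here $\Xi(H)=\log^2L+\sqrt H\log L$ for any $\kappa\ge1$, and we may take $\Xi(H)=1+H^{3/4}$ if $\kappa\ge L^2\log L$.*

*Proof.* We use $g_k\le\rho^{k/2}$ and $S\le2\sum_{l\ge2}\beta_l$. Summing (S9) over $l$, integrating and applying Cauchy–Schwarz gives

$$S\le\rho_0+C\Big(\frac H\kappa\int\sum_{k=2}^{L-1}k^2\rho^k\,d\tau\Big)^{1/2}+CO .\tag{S12}$$

*General $\kappa$.* Since $\beta_2\le\rho$ and $\gamma\ge1/L$,

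$$\log(1+\beta_2/\gamma)\le\log(1/\gamma)\le2\rho\log L .$$

So (S10) gives $\int\rho Z\,d\tau\le C\rho^3\log^2L$, and (S11) gives $O\le C\rho^{3/2}\sqrt H\log L$. For $\rho\le\frac12$, the middle term of (S12) is at most $C\rho^{3/2}\sqrt H$, which proves the claim in that range.

For $\rho>\frac12$ we use that large biases suppress the signal that drives them. The sequence $\beta_l$ is non-increasing in $l$. At any time when $\beta_l\ge6(\log L)/l$, (S5) therefore gives

$$g_k^2\le g_l^2\le(1-\beta_l)^l\le L^{-6}\qquad(k\ge l).$$

At $T_0$, $\beta_l$ is below this threshold. Integrating (S9) from the last time at which it was at or below the threshold yields

$$\beta_l\le\frac{6\log L}l+CL^{-5/2}\sqrt H+2O_l .$$

Summing over $l$ gives $S\le C(\log^2L+\sqrt H\log L)$, as required.

*The case $\kappa\ge L^2\log L$.* The middle term of (S12) is at most $C\rho^{3/2}\sqrt H$ for all $\rho$, because $\sum_{k<L}k\le L^2$. Next apply (S9) with $l=2$, where $\sqrt\rho\,\zeta_1\le R\rho/\sqrt\kappa$:

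$$\beta_2\le L\nu+C\Big(\frac H\kappa\sum_{k=2}^{L-1}\frac{\rho^{k+1}}{k+1}\Big)^{1/2}\le\frac{C\rho(1+\sqrt H)}L .$$

By (S10), $Z\le C\rho(1+\sqrt H)/(L\gamma^2)$. Since $\int\gamma^{-2}d\rho\le\rho/\gamma\le L\rho$, we get $\int\rho Z\,d\tau\le C\rho^3(1+\sqrt H)$. Hence $O\le C\rho^{3/2}(1+H^{3/4})$, and (S12) finishes the proof. ∎

### 3.5 Proof of Theorem 1(b)

Since $H$ is non-decreasing, inserting Lemma 7 into (S8) gives $Y\le C\,\Xi(H)\le C\,\Xi(2Y)$. Both choices of $\Xi$ are sublinear. Solving the inequality gives, on $I$,

$$Y\le CQ,\qquad\Theta\le CQ,\qquad S\le CQ\rho .\tag{S13}$$

These constants do not depend on $K$. Choose $K$ so large that (S13) makes the second inequality in (S6) strict. Then $I$ can end only when $\rho=\rho_*$. This happens at a finite time $T$, because $\dot\rho=2P\ge E(T_0)>0$ on $I$. At that time $E(T)\ge e^{-3KQ}$.

We have $\beta_l\le S/l$. By (S5) and (S13), there is $l_0\le CQ$ such that $u_l\ge\rho/2$ on $I$ for all $l\ge l_0$. In particular $|W_l(T)|\ge c$ for these layers. Since $|\hat W_l'|=|W_l'^{\perp}|/s_l$, Cauchy–Schwarz gives, for $t\in I$,

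$$\sum_{l\ge l_0}|\hat W_l(t)-\hat W_l(T_0)|^2\le\Theta\int\frac{2\,d\tau}\rho=\Theta\log\frac\rho{\rho_0}\le CQ\log\frac1\varepsilon .$$

For $t\ge T$, equation (3) and Cauchy–Schwarz give

$$\sum_l|W_l(t)-W_l(T)|^2\le\int_T^tE\,ds\int_T^t\frac{\dot E}E\,ds\le CQ\int_T^tE\,ds .$$

For $l\ge l_0$ we also have $|\hat W_l(t)-\hat W_l(T)|\le2|W_l(t)-W_l(T)|/s_l(T)$. Each layer below $l_0$ contributes at most $4$ to $D$. Together with (S4), these bounds prove (1). ∎

## 4 Independence of the data

### 4.1 Proof of Theorem 2

Condition on the sets $\mathcal A_l$, which are independent and uniform among non-empty subsets. For $2\le l<L$, let $\mathsf O_l$ be an orthogonal map of $\mathbb R^{\mathcal A_l}$, extended by the identity. Let $\mathsf O_0,\mathsf O_1,\mathsf O_L$ be identities. Consider the transformation

$$W_l\mapsto\mathsf O_lW_l\mathsf O_{l-1}^{\mathsf T},$$

with the biases left unchanged. It preserves the Gaussian initial law, the event $\mathcal G$ and the set $\mathcal U$. On $\mathcal U$ it sends $q_l\mapsto\mathsf O_lq_l$ and $p_l\mapsto\mathsf O_lp_l$, and it fixes $f$. By (S3), it commutes with a step of gradient descent from any point of $\mathcal U$.

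Hence gradient descent, stopped at its first iterate outside $\mathcal U$, has a law on $\mathcal G$ that is invariant under all these transformations. Pass to a joint subsequential limit of the stopped and unstopped paths. Invariance persists, since the initial law is fixed and the boundary of $\mathcal G$ is a null set. The two limiting paths agree up to $T_0$, because $\max_lu_l<4\bar u$ until then.

The transformation fixes $T_0$ and sends $v_l$ to $\mathsf O_lv_l$. Conditionally on $\mathcal G\cap\{T_0<\infty\}$, the law of $(v_2,\dots,v_{L-1})$ is therefore invariant under independent rotations of its entries. So it is the product of the uniform laws on the unit spheres of the $\mathbb R^{\mathcal A_l}$.

Off this event, sample the vectors from the same product law. Averaging over the sets $\mathcal A_l$ gives independent vectors with law $\mathcal P_N$. ∎

### 4.2 Proof of Theorem 3

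Call a layer $2\le l<L$ a *bottleneck* if $\mathcal A_l$ has one element. These events are independent and have probability $p_*=N/(2^N-1)$. Also call $L$ a bottleneck. At a bottleneck $l$, let $e_l$ be the basis vector of the active node, with $e_L=1$. A *block* consists of the layers $i+1,\dots,k$ between consecutive bottlenecks $i<k$.

**Each block moves on a fixed curve.** For a block put

$$F(X)=e_k^{\mathsf T}X_k\cdots X_{i+1}e_i ,$$

as a function of its active entries. The vectors $p_i$ and $q_k$ are multiples of $e_i$ and $e_k$. So (S3) reads $\dot X=\varphi(t)\nabla F(X)$ for a scalar function $\varphi$.

Let $\Phi_\sigma$ be the maximal solution of $d\Phi/d\sigma=\nabla F(\Phi)$ with $\Phi_0=X(0)$. By uniqueness for locally Lipschitz vector fields,

$$X(t)=\Phi_{\sigma(t)},\qquad\sigma(t)=\int_0^t\varphi,\qquad t\le T_0 .$$

The data and the rest of the network affect only the scalar $\sigma(t)$.

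**The position on the curve.** Along $\Phi$, the change $U(\sigma)$ in squared norm is the same for every matrix of the block. It satisfies

$$U(0)=0,\qquad\frac{dU}{d\sigma}=2F,\qquad\frac{d^2U}{d\sigma^2}=2|\nabla F|^2\ge0 .$$

By (S2), $U(\sigma(t))=u(t)-u(0)$ for every block. Thus $\sigma(T_0)$ solves $U(\sigma)=\bar u-u(0)>0$.

Almost surely $F(X(0))\ne0$. On the side $\sigma F(X(0))>0$, the convex function $U$ increases to infinity: either the solution exists for all $\sigma$ on that side, or its norm blows up. So there is exactly one solution on that side, which we call *regular*. It is determined by the initialisation.

Suppose that $\sigma(T_0)$ is not regular. Then $\sigma(t)$ has passed through a minimum point of $U$, so

$$\min_{t\le T_0}\big(u(t)-u(0)\big)=\inf U$$

for this block. The left side is at least $\inf U$ for every other block. Hence this block has the largest value of $\inf U$ among all blocks.

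Given the sets $\mathcal A_l$, the numbers $\inf U\in(-\infty,0)$ of the different blocks are independent. Each is homogeneous of degree two in $X(0)$, which has a density, so each has no atoms. Almost surely the largest value is therefore attained by a single block, which is determined by the initialisation. All other blocks are regular at $T_0$, whatever the data.

**The channel.** For $i\le l\le k$, the vector $v_l$ is the normalisation of $\pm X_{l+1}^{\mathsf T}\cdots X_k^{\mathsf T}e_k$, with a sign common to the whole block. The products $v_lv_{l-1}^{\mathsf T}$ with $i<l\le k$ thus depend on that block alone. Define $V_l$ from the regular solution. The exceptional set consists of the layers from $3$ up to the first bottleneck, and the one distinguished block.

Let $\ell=\lceil2(\log M)/p_*\rceil$, and recall that $M=Lp_*$. Every maximal run of non-bottlenecks begins at layer $2$ or just after a bottleneck. The probability that some run has length at least $\ell$ is therefore at most $(1+M)e^{-p_*\ell}\le2/M$. Otherwise there are at most $2\ell-1\le1+4L(\log M)/M$ exceptional layers. ∎

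## 5 Analysis of channel amplitudes

We prove Corollary 4. Conditioning on success is harmless, because success has probability at least $c$.

Put $a_l^*=N/|v_l|_1^2$ and $d_l=|\hat W_l-v_lv_{l-1}^{\mathsf T}|$. A matrix of unit Frobenius norm has entrywise $\ell^1$ norm at least one. The in- and outgoing fractions of $W_l$ therefore differ from those of $v_lv_{l-1}^{\mathsf T}$ by at most $2Nd_l$ in $\ell^1$. Hence $|a_l-a_l^*|\le2N^2(d_l+d_{l+1})$, and by Theorem 1,

$$\sum_{l=3}^{L-1}(a_l-a_l^*)^2\le16N^4D=o(L).$$

All amplitudes lie in $[0,N]$, so it suffices to prove both statements for $a_l^*$.

**Part (b).** By Theorem 2, the $a_l^*$ may be taken i.i.d. Their variance $\varsigma^2$ is positive, since $a_l^*=N$ at a bottleneck and $a_l^*<N$ almost surely elsewhere. Their autocovariance vanishes at every positive distance. The increments have variance $2\varsigma^2$, covariance $-\varsigma^2$ at distance one, and covariance zero beyond. The law of large numbers gives the stated limits.

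**Part (a).** At fixed $N$ we have $M\to\infty$. By Section 4.2, we may replace $a_l^*$ by the value computed from the regular solution of the block containing layer $l+1$. With probability tending to one, this changes only $o(L)$ terms.

Condition on $W_L(0)$, which fixes the level $\bar u-u(0)$, and fix an integer $s$. Discard the $O(s)$ layers nearest to the two ends. Replace the value at $l$ by zero unless both bottlenecks bounding its block lie within distance $s$ of $l$. The expected fraction of terms so replaced is at most $2(1-p_*)^s$.

The resulting sequence is bounded and stationary, and its terms at distance greater than $2s$ are independent. Split it into $2s+1$ residue classes, each consisting of independent terms. Apply Hoeffding's inequality on a grid of $L^2$ frequencies in $[0,2\pi]$. The normalised Fourier sum is $O(L)$-Lipschitz in $\omega$, so after subtracting the expectation it tends to zero uniformly in $\omega$. Taking $\omega=0$ shows that the expectation may be replaced by the sample mean.

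The truncation changes the supremum in (a) by at most $4N(1-p_*)^s$ in expectation. Letting $s\to\infty$ completes the proof. ∎
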